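# A Fourth-Power Law for Client Participation: Minimax Rates of First-Order Federated Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order federated bilevel optimization (FBO) avoids Hessians, but its multiplier amplifies the noise. With $P$ of $n$ clients sampled uniformly, $T$ rounds and $\tau$ local steps, MemFBO reduces the squared hypergradient norm at rate $(PT)^{-2/7}$, or $(P\tau T)^{-2/7}$ under full participation. We show that the minimax rate in this setting, with gradient variance $\sigma^2$, is
$$\frac1T+\min\Big\{\frac{\sqrt n}{PT},\frac1{(PT)^{2/3}}\Big\}+\Big(\frac{\sigma^2}{P\tau T}\Big)^{1/3}.$$
More generally, we determine the number of rounds, up to logarithmic factors, for all participation probabilities $p_1\le\dots\le p_n$. The cost of gradient noise is proportional to $\max_m (m/n)^4/(np_m)$, so linear speedup survives very uneven participation. The upper bounds are attained by TierFBO, a gradient-only algorithm that gives smaller multipliers to rarer clients. The lower bounds hold for all randomized first-order algorithms, on instances that satisfy every assumption made for MemFBO.

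## 1 Introduction

Federated hyperparameter tuning, representation learning and data cleaning lead to the problem
$$\min_x\ \Phi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_y G(x,y),\tag{1}$$
where $F=\frac1n\sum_i f_i$, $G=\frac1n\sum_i g_i$, and client $i$ can compute stochastic gradients of $f_i$ and $g_i$. The function $G$ is strongly convex in $y$, while $\Phi$ may be nonconvex.

Yang et al. (2025) solve (1) without second derivatives. Their Theorem 5.11 bounds $\min_t\mathbb E\|\nabla\Phi(x_t)\|^2$ by $O((PT)^{-2/7})$ under uniform client sampling, and by $O((P\tau T)^{-2/7})$ under full participation. This leaves open the best possible rate, and what happens when some clients are available much less often than others. We address both questions.

- We propose TierFBO. Under weaker assumptions than those of MemFBO, it attains the rate in the abstract, with no logarithmic factor. It improves both rounds and samples (Table 1).
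- We prove a matching lower bound within the smaller problem class of MemFBO. That class requires a Lipschitz upper-level Hessian, which we accommodate with a multiscale hard instance.
- We extend both bounds to unequal participation probabilities. Write $P=\sum_ip_i$. Up to logarithms, the cost of noise at accuracy $\varepsilon$ has linear speedup in $P$ exactly when $p_m\gtrsim (P/n)(m/n)^4$ for all $m\ge\varepsilon n$.

| Method | Participation | Rounds | Samples |
|---|---|---|---|
| MemFBO (Yang et al. 2025) | full | $\varepsilon^{-3}$ | $\varepsilon^{-7}$ |
| FedSVRBGD-FO† (Y. Zhang et al. 2026) | full | $\varepsilon^{-4}$ | $\varepsilon^{-5}$ |
| FedDS-BVRFO† (X. Zhang et al. 2026) | full | $\varepsilon^{-3}$ | $\varepsilon^{-5}$ |
| **TierFBO (optimal)** | full | $\varepsilon^{-2}$ | $\varepsilon^{-6}$ |
| MemFBO | uniform | $\varepsilon^{-7}/P$ | $\varepsilon^{-7}$ |
| **TierFBO (optimal)** | uniform | $\varepsilon^{-2}(1+\min\{\sqrt n,\varepsilon^{-1}\}/P)$ | $\varepsilon^{-6}$ |

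Table 1: Cost of reaching $\mathbb E\|\nabla\Phi\|^2\le\varepsilon^2$, for constant $\sigma>0$ and $P\le\varepsilon^{-4}$. The accuracy $\epsilon$ of Yang et al. is our $\varepsilon^2$. Methods marked † also require mean-square smooth stochastic gradients.

## 2 Related Work

**Bilevel optimization.** On one machine, Kwon et al. (2023) obtained $\tilde O(\varepsilon^{-7})$ samples using gradients only, and Chen, Ma, and Zhang (2025) obtained $\tilde O(\varepsilon^{-6})$. Kwon, Kwon, and Lyu (2024) proved an $\varepsilon^{-6}$ lower bound for a special oracle. Gu, Wu, and Yang (2026) proved it for the standard oracle, in a class that does not require a Lipschitz upper-level Hessian. Further bounds, including some under higher-order smoothness, appear in Chen et al. (2025), Pan and Yang (2026), Wu et al. (2026a) and H. Zhang et al. (2026). Zhou and Niu (2026) obtain $\tilde O(n+\sqrt n\varepsilon^{-2})$ for finite sums with exact gradients. Thus the exponent six and the factor $\sqrt n$ are known separately on one machine. These results do not address rounds with noisy, intermittently available clients.

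**Federated bilevel optimization.** FedNest (Tarzanagh et al. 2022) and SimFBO (Yang, Xiao, and Ji 2023b) use Hessian-vector products. The first-order methods closest to ours are in Table 1.

**Uneven participation.** For single-level problems, Wang and Ji (2024) give rates involving the average of $1/p_i$. Rodio et al. (2023) trade bias for speed by excluding rarely available clients. We are not aware of published minimax bounds for first-order FBO in this setting.

## 3 Existing Methods and Challenges

### 3.1 Noise and Participation Challenges

MemFBO runs local SGD on $f_i(x,y)+\lambda[g_i(x,y)-g_i(x,z)]$. The resulting bias is $O(1/\lambda)$, so it takes $\lambda\asymp1/\varepsilon$. Three difficulties follow. First, its analysis multiplies both the gradient variance and the client-sampling variance by $\lambda^2$. Second, recursive variance reduction accumulates gradient noise at every step, because individual samples need not be smooth. Third, correcting for uneven participation with weights $1/p_i$ lets the rarest clients dominate the variance.

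### 3.2 Our Solution: Tiered Multipliers

Let $w=(x,y,v)$ range over $\mathcal W=\{w:\|v\|\le L/\mu\}$, with $L,\mu$ as in Section 5.1. Following Dagréou et al. (2022), define
$$h_i(w)=\big(\nabla_xf_i+\nabla^2_{xy}g_i\,v,\ \ \nabla_yg_i,\ \ \nabla_yf_i+\nabla^2_{yy}g_i\,v\big),\qquad h=\tfrac1n\textstyle\sum_ih_i,$$
where all derivatives are taken at $(x,y)$. Put $v^*(x)=-[\nabla^2_{yy}G]^{-1}\nabla_yF$, evaluated at $(x,y^*(x))$. The implicit function theorem gives $h(x,y^*,v^*)=(\nabla\Phi(x),0,0)$.

Let $h_i^\lambda$ be obtained from $h_i$ by replacing the two matrix-vector products with the two blocks of
$$\lambda\big[\nabla g_i(x,y+v/\lambda)-\nabla g_i(x,y)\big].\tag{2}$$
Such differences were used by Yang, Xiao, and Ji (2023a). They are Lipschitz uniformly in $\lambda$, a fact also exploited by Zhou and Niu (2026).

The key observation is that in these variables each client can use its own $\lambda$. A tier containing a fraction $\alpha$ of the clients can tolerate error $\rho\approx\varepsilon/\alpha$, so it needs only $\lambda=1/\rho$. Heuristically, one estimate then costs $\sigma^2\rho^{-4}$ samples, and $1/(\varepsilon\rho)$ estimates are needed. The tier supplies $\alpha np\tau$ samples per round, which suggests $\sigma^2\alpha^4/(np\tau\varepsilon^6)$ rounds.

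## 4 The TierFBO Algorithm

A *configuration* consists of an accuracy $\varepsilon\in(0,1/2]$, a partition $I_0,\dots,I_J$ of the clients, tolerances $\rho_1,\dots,\rho_J\in(0,1]$, and a number $Z\in[1,1/\varepsilon]$. The set $I_0$ may be empty and is never contacted. Put
$$\alpha_j=|I_j|/n,\qquad \delta=\min\{\varepsilon,\rho_1,\dots,\rho_J\},\qquad K=\lceil1/(\varepsilon\delta)\rceil.$$
Fix a tier $I$ with tolerance $\rho$, size $m$ and $p=\min_{i\in I}p_i$. Its parameters are
$$\lambda=1/\rho,\qquad \Lambda=\lceil\log_2(Z/\rho)\rceil,\qquad M=\min\{\sqrt m,Z/\rho\},$$
and, for $0\le\ell\le\Lambda$,
$$\kappa_\ell=2^{-\ell/2}+2^{-|\ell-\log_2M|/2},\quad R_\ell=\Big\lceil\frac1p\ln\Big(1+\frac{4^\ell}{m\kappa_\ell}\Big)\Big\rceil,\quad B_\ell=1+\Big\lfloor\frac{\sigma^2(1+pR_\ell)}{\tau\rho^4\kappa_\ell\, mpR_\ell}\Big\rfloor.\tag{3}$$

**Local computation.** The server requests either $a_i=h_i^\lambda(w)$ or $a_i=h_i^\lambda(w)-h_i^\lambda(w')$. The client returns the average $\hat a_i$ of $\tau$ independent unbiased estimates. This takes at most $6\tau$ stochastic gradients and $O(1)$ vectors of memory. Clients keep no state between rounds.

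**Aggregation and communication.** A *level-$\ell$ poll* consists of $B_\ell$ windows of $R_\ell$ rounds. In each window, a client of $I$ answers the first time it is active, and the server forms
$$\frac1m\sum_{i\text{ answered}}\frac{\hat a_i}{q_i},\qquad q_i=1-(1-p_i)^{R_\ell}.\tag{4}$$
The poll returns the average of (4) over its windows.

**Global aggregation and updates.** The tier is refreshed at every step $k=s\lfloor\rho/\delta\rfloor$, $s=0,1,\dots$. Let $\bar w_s$ be the iterate at that step, and let the *level* of $s$ be the largest $\ell\le\Lambda$ such that $2^\ell$ divides $s$.

- If $\ell=\Lambda$, the new estimate $\bar h_s$ is a level-$\Lambda$ poll of $h_i^\lambda(\bar w_s)$.
- Otherwise, $\bar h_s$ is $\bar h_{s-2^\ell}$ plus a level-$\ell$ poll of $h_i^\lambda(\bar w_s)-h_i^\lambda(\bar w_{s-2^\ell})$.

The server stores $O(\Lambda+1)$ vectors per tier. Normalized steps with recursive differences come from SPIDER (Fang et al. 2018), and the dyadic arrangement comes from Arora et al. (2023).

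> **Algorithm 1: TierFBO**
>
> **Input:** a configuration, $w_0=0$, and the constant $\gamma\in(0,1]$ of Proposition 5.7.
>
> **For** $k=0,\dots,K-1$:
> 1. Refresh, one after another, the tiers that are due.
> 2. Set $\hat h_k=\sum_{j\ge1}\alpha_j\hat h_{k,j}$, where $\hat h_{k,j}$ is the latest estimate of tier $j$.
> 3. Set $(d^x,d^y,d^v)=\hat h_k/\|\hat h_k\|$, with $0/0=0$.
> 4. Set $w_{k+1}=\mathrm{Proj}_{\mathcal W}\big(w_k-\delta(\gamma d^x,d^y,d^v)\big)$.
>
> **Output:** $\hat x=x_{\hat k}$, where $\hat k$ is whichever of two independent uniform indices in $\{0,\dots,K-1\}$ has the smaller $\|\hat h_k\|$.

## 5 Convergence Analysis

### 5.1 Assumptions and Definitions

Fix $L>\mu>0$ and $\Delta,\sigma_{gh}>0$. The symbols $C,c>0$ denote constants that depend only on these four numbers and may change from line to line. Throughout, $n\ge2$.

**Definition 5.1.** An output $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$.

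**Definition 5.2.** In each round of a *first-order federated algorithm*, every active client may see all information from earlier rounds. It draws $6\tau$ fresh samples. It then adaptively evaluates at most $6\tau$ stochastic gradients of its own functions, at any points and with any of those samples. Inactive clients are idle. The output is any randomized function of the history.

This class contains both TierFBO and MemFBO with $\tau$ local steps.

**Assumption 5.3.** For each $i$, the maps $f_i$, $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are $L$-Lipschitz. The function $G(x,\cdot)$ is $\mu$-strongly convex. Moreover, $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|^2\le\Delta$.

**Assumption 5.4.** Stochastic gradients are unbiased with variance at most $\sigma^2$, and distinct samples are independent.

**Assumption 5.5.** For every $x$, $\frac1n\sum_i\|\nabla_yg_i(x,y^*(x))\|^2\le\sigma_{gh}^2$. We say that this holds *clientwise* if every summand is at most $\sigma_{gh}^2$.

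**Assumption 5.6.** The active sets $\mathcal C_t$ are i.i.d. and independent of all other randomness. The probabilities $p_i=\Pr(i\in\mathcal C_t)$ are known and ordered as $0<p_1\le\dots\le p_n$. For $i\ne i'$, $\Pr(i,i'\in\mathcal C_t)\le p_ip_{i'}$.

Assumption 5.6 covers full participation, uniform sampling without replacement, and independent availability.

Yang et al. (2025) also require that each $\nabla^2f_i$ be Lipschitz, that each $g_i$ be Lipschitz in $x$ and strongly convex in $y$, and that heterogeneity be controlled at every $y$. Our upper bounds use none of these conditions.

Our lower bounds respect all of them. Call an instance *regular* if it satisfies Assumptions 5.3 and 5.4, has these extra Lipschitz and convexity properties with constants $L$ and $\mu$, and satisfies $\|\nabla_yg_i-\nabla_yG\|\le\sigma_{gh}$ everywhere. A regular instance satisfies all the assumptions of Yang et al., as well as Assumption 5.5 clientwise.

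### 5.2 Convergence and Complexity Analysis

Assumptions 5.3–5.6 are in force below, and all proofs are in the appendices. We use the Lyapunov function
$$\Psi(w)=\Phi(x)-\inf\Phi+\tfrac{K_y}2\|y-y^*(x)\|^2+\tfrac12\|v-v^*(x)\|^2.$$
Write $e_k=\hat h_k-h(w_k)$ and $\bar\Psi=\max_{k\le K}\mathbb E\Psi(w_k)$. The latter is finite because every step has length at most $\delta$.

**Proposition 5.7.** *There are constants $K_y\ge1$ and $\gamma\in(0,1]$ such that $\|\nabla\Phi(x_k)\|\le C\|h(w_k)\|$ and*
$$\Psi(w_{k+1})\le\Psi(w_k)-c\delta\|h(w_k)\|+C\delta\|e_k\|+C\delta^2.$$

This inequality holds on every sample path and involves no multiplier. Each tier can therefore be analyzed separately.

**Proposition 5.8.** *Suppose a tier $I=I_j$ satisfies*
$$\frac1{|I|}\sum_{i\in I}\|\nabla_yg_i(x,y^*(x))\|^2\le\sigma_{gh}^2Z^2\quad\text{for all }x.\tag{5}$$
*Then $\mathbb E\|\hat h_{k,j}-\frac1m\sum_{i\in I}h_i(w_k)\|^2\le C\rho^2(1+\bar\Psi)$ for every $k$. The number of rounds used by the tier is at most*
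$$\frac C{\varepsilon\rho}\Big[1+\frac1{mp}\Big(M+\frac{\sigma^2}{\tau\rho^4}\Big)\Big].\tag{6}$$

In (6), the costs of client sampling and gradient noise add, and only the second is amplified by $\lambda^2$.

**Proposition 5.9.** *Suppose every nonempty $I_j$, $j\ge0$, satisfies (5). If $Z\alpha_0\le\varepsilon$ and $\sum_{j\ge1}\alpha_j\rho_j\le\varepsilon$, then the output of TierFBO is $C\varepsilon$-stationary.*

The next proposition supplies all our lower bounds.

**Proposition 5.10.** *Let $\varepsilon>0$, and let $k,b\ge1$ be integers with $2kb\le n$ and $r:=\varepsilon n/(b\sqrt k)\le1$. Suppose that*
$$T<\frac1{\varepsilon r}\qquad\text{or}\qquad T\le\frac{\sqrt k}{56\,np_{kb}\,\varepsilon^2}\Big(1+\frac{\sigma^2}{\tau r^4}\Big).$$
*Then, in a sufficiently high dimension, every $T$-round first-order federated algorithm has $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c\varepsilon^2$ on some regular instance.*

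To state the main result, define
$$\mathcal T_m=\frac m{n\varepsilon^2}+\frac1{np_m}\left[\frac{\min\{\sqrt m,\ m/(n\varepsilon)\}}{\varepsilon^2}+\frac{\sigma^2(m/n)^4}{\tau\varepsilon^6}\right],\qquad \mathcal T(\varepsilon)=\max_{\varepsilon n\le m\le n}\mathcal T_m.$$
Let $m_j=2^{j-1}\lceil\varepsilon n\rceil$, and let $J$ be the largest index with $2m_J\le n+1$. For $\varepsilon\le1/2$ we have $1\le J\le1+\log_2\min\{n,1/\varepsilon\}$.

**Theorem 5.11.** *Let $\varepsilon\in(0,1/2]$.*

*(a) Every first-order federated algorithm with $T\le c\,\mathcal T(\varepsilon)$ rounds has $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c\varepsilon^2$ on some regular instance.*

*(b) If all $p_i$ are equal, TierFBO finds a $C\varepsilon$-stationary point within $C\,\mathcal T(\varepsilon)$ rounds.*

*(c) For arbitrary $p_i$, suppose that $\varepsilon\le1/n$ or that Assumption 5.5 holds clientwise. Then TierFBO finds a $C\varepsilon$-stationary point in a number of rounds at most*
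$$C\Big(\sum_{j=1}^J\mathcal T_{m_j}^{1/6}\Big)^6\le CJ^6\,\mathcal T(\varepsilon).$$

Specializing to the setting of MemFBO gives the exact order of the error.

**Corollary 5.12.** *Let $P$ clients be sampled uniformly without replacement, where $1\le P\le n$. For all $T,\tau\ge1$ and $\sigma\ge0$, the minimax value of $\mathbb E\|\nabla\Phi(\hat x)\|^2$ is $\Theta(\min\{1,\mathcal R\})$, where*
$$\mathcal R=\frac1T+\min\Big\{\frac{\sqrt n}{PT},\frac1{(PT)^{2/3}}\Big\}+\Big(\frac{\sigma^2}{P\tau T}\Big)^{1/3}.$$
*This holds over regular instances, over all instances satisfying Assumptions 5.3–5.5, and over every class in between, with the dimension unrestricted.*

*Moreover, put $T_0=\varepsilon^{-2}(1+\min\{\sqrt n,\varepsilon^{-1}\}/P)$. For a suitable $\tau$, TierFBO finds an $\varepsilon$-stationary point with $O(T_0)$ rounds and $O(\sigma^2\varepsilon^{-6}+PT_0)$ samples.*

Unlike the bound for MemFBO, this rate improves with $\tau$ under partial participation. Also, $\min\{\sqrt n,1/\varepsilon\}$ clients per round already achieve the round complexity of full participation.

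**Corollary 5.13.** *Let $p_m\asymp(P/n)(m/n)^a$ for a fixed $a\ge0$. Suppose that $n\ge\varepsilon^{-2}$ and that Assumption 5.5 holds clientwise. For $a\notin\{1,4\}$, the lower bound in Theorem 5.11(a) and the first upper bound in (c) both have order*
$$\varepsilon^{-2}+\frac1P\,\varepsilon^{-\max\{3,\,2+a\}}+\frac{\sigma^2}{P\tau}\,\varepsilon^{-\max\{6,\,2+a\}}.$$
*The constants may depend on $a$. For $a\in\{1,4\}$, the same holds up to logarithmic factors.*

Thus the cost of noise has the same order as under uniform sampling for every $a<4$. By comparison, the variance factor $n^{-2}\sum_i1/p_i$ of inverse-probability weighting has order $n^{a-1}/P$ as soon as $a>1$.

## 6 Conclusion

We determined the minimax rate of first-order FBO under uniform sampling, and showed that a fourth-power law governs uneven participation. The study is theoretical and does not optimize the dependence on $L/\mu$. For unequal probabilities, it remains open to remove the logarithmic gap, to handle unknown $p_i$, and to find the sharp rate under only mean-square heterogeneity when $\varepsilon>1/n$.

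## Appendix A: Analysis of TierFBO

**Lemma A.1.** *For $\lambda\ge1$, the maps $h_i$ and $h_i^\lambda$ are $C$-Lipschitz on $\mathcal W$ and differ by at most $C/\lambda$. Both have norm at most*
$$C(1+\|y-y^*(x)\|)+\|\nabla_yg_i(x,y^*(x))\|.$$
*The estimate $\hat a_i$ has variance at most $C\lambda^2\sigma^2/\tau$.*

*Proof.* Expression (2) equals $\int_0^1\nabla^2g_i(x,y+tv/\lambda)(0,v)\,dt$. The Hessian is bounded by $L$ and is $L$-Lipschitz, and $\|v\|\le L/\mu$. This gives the Lipschitz and bias bounds, and shows that the first and third blocks are bounded by $C$. The bound on the second block follows because $\nabla g_i$ is Lipschitz. Finally, each of the $\tau$ estimates combines at most six stochastic gradients with coefficients at most $\lambda$. ∎

### A.1 Proof of Proposition 5.7

The map $y^*$ is $L/\mu$-Lipschitz, and $\|v^*\|\le L/\mu$. The maps $v^*$ and $\nabla\Phi$ are sums of products of bounded Lipschitz maps, so they are $C$-Lipschitz.

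Drop the index $k$, write $h=h(w)=(h^x,h^y,h^v)$, and put
$$X=\|\nabla\Phi(x)\|,\quad Y=\|y-y^*(x)\|,\quad V=\|v-v^*(x)\|,\quad \mathcal E=X+Y+V.$$
Let $L'$ be a common Lipschitz constant of $y^*$, $v^*$ and $h$. Since $h(x,y^*,v^*)=(\nabla\Phi,0,0)$, we have $\|h\|\le C\mathcal E$ and
$$\|h^x-\nabla\Phi\|\le L'(Y+V),\quad \langle y-y^*,h^y\rangle\ge\mu Y^2,\quad \langle v-v^*,h^v\rangle\ge\mu V^2-L'YV.\tag{7}$$
The last inequality uses $h^v=\nabla^2_{yy}G(x,y)(v-v^*)+h^v(x,y,v^*)$.

Apply smoothness of $\Phi$ and expand the two squares in $\Psi$. The projection cannot increase the distance to $v^*(x_{k+1})$. Hence $\Psi(w_{k+1})\le\Psi(w)-\delta\mathcal D(d)+C\delta^2$, where
$$\mathcal D(d)=\gamma\langle\nabla\Phi,d^x\rangle+K_y\langle y-y^*,d^y\rangle+\langle v-v^*,d^v\rangle-\gamma L'(K_yY+V)\|d^x\|.$$
Take $K_y=1+(L'/\mu)^2$ and $C'=L'^2((1+K_y)^2+2K_y)$. By (7) and Young's inequality,
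$$\mathcal D(h)\ge\tfrac\gamma2X^2+\big(\tfrac\mu2-\gamma C'\big)(Y^2+V^2).$$
With $\gamma=\min\{1,\mu/(4C')\}$, this gives $\mathcal D(h)\ge c\mathcal E^2$.

The function $\mathcal D$ is positively homogeneous and $C\mathcal E$-Lipschitz. Therefore $\mathcal E\le C\|h\|$, which is the first claim. If $h\ne0$, then $\|d-h/\|h\|\|\le2\|e_k\|/\|h\|$, so
$$\mathcal D(d)\ge\frac{\mathcal D(h)-C\mathcal E\|e_k\|}{\|h\|}\ge c\|h\|-C\|e_k\|.$$
If $h=0$, then $\mathcal E=0$ and $\mathcal D\equiv0$. The second claim follows in both cases. ∎

### A.2 Proof of Proposition 5.8

**One poll.** Condition on the past. Estimator (4) is unbiased. Let $\Sigma$ be the covariance matrix of the indicators that the clients answer in a window. Two clients are both absent from a round with probability at most $(1-p_i)(1-p_{i'})$. Since rounds are independent, $\Sigma_{ii'}\le0$ for $i\ne i'$. Thus, for any vectors $b_i$,
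$$\sum_{i,i'}\Sigma_{ii'}\langle b_i,b_{i'}\rangle\le\sum_i\Sigma_{ii}\|b_i\|^2-\sum_{i\ne i'}\Sigma_{ii'}\|b_i\|\|b_{i'}\|\le2\sum_i\Sigma_{ii}\|b_i\|^2,$$
where the last step uses $\Sigma\succeq0$.

Take $b_i=a_i/q_i$, and note that $q_i\ge1-e^{-pR_\ell}\ge pR_\ell/(1+pR_\ell)$. With $A^2=\frac1m\sum_{i\in I}\|a_i\|^2$, the variance of (4) is at most
$$\frac{2A^2}{m(e^{pR_\ell}-1)}+\frac{C\sigma^2(1+pR_\ell)}{\tau\rho^2mpR_\ell}.$$
By (3), the poll has variance at most $C\kappa_\ell(4^{-\ell}A^2+\rho^2)$.

**Accuracy.** Consecutive refresh points are at most $\rho$ apart. For $\ell<\Lambda$, Lemma A.1 therefore gives $A^2\le C4^\ell\rho^2$. For $\ell=\Lambda$, the lemma and (5) give
$$A^2\le CZ^2(1+\Psi(\bar w_s))\le C4^\Lambda\rho^2(1+\Psi(\bar w_s)).$$
Unrolling the recursion writes $\bar h_s-\frac1m\sum_{i\in I}h_i^\lambda(\bar w_s)$ as a sum of poll errors, at most one from each level. The schedule is deterministic and each error has conditional mean zero, so these errors are orthogonal. Since $\sum_\ell\kappa_\ell\le C$, the mean square of their sum is at most $C\rho^2(1+\bar\Psi)$.

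Replacing $h_i^\lambda$ by $h_i$, and $\bar w_s$ by an iterate before the next refresh, adds an error of at most $C\rho$.

**Rounds.** The number $S$ of refreshes satisfies $1/(\varepsilon\rho)\le S\le5/(\varepsilon\rho)$. In particular, $S\ge Z/\rho\ge2^{\Lambda-1}$, so at most $3S2^{-\ell}$ refreshes have level $\ell$. Since $\kappa_\ell\ge2^{-\ell/2}$, we have $pR_\ell\le C(1+\ell)$, and hence
$$B_\ell R_\ell\le1+\frac1p\ln\Big(1+\frac{4^\ell}{m\kappa_\ell}\Big)+\frac{C\sigma^2(1+\ell)2^{\ell/2}}{\tau\rho^4mp}.$$
After multiplication by $2^{-\ell}$, the first and third terms sum to the corresponding terms in the bracket of (6).

For the middle term, write $\ell=\log_2M+t$, so that $\kappa_\ell\ge2^{-|t|/2}$. If $t\le1$, then
$$2^{-\ell}\ln\Big(1+\frac{4^\ell}{m\kappa_\ell}\Big)\le\frac Mm\,2^{t+|t|/2}.$$
The case $t>1$ occurs only when $M=\sqrt m$. The left side is then at most $\frac Mm2^{-t}\ln(1+2^{5t/2})$. Both series sum to at most $CM/m$, which proves (6). ∎

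### A.3 Proof of Proposition 5.9

By Lemma A.1 and (5), omitting $I_0$ causes a root-mean-square error of at most $C\alpha_0Z\sqrt{1+\bar\Psi}$. Proposition 5.8 and Minkowski's inequality then give $\mathbb E\|e_k\|^2\le C\varepsilon^2(1+\bar\Psi)$.

Sum Proposition 5.7, using $\Psi(w_0)\le C$, $\delta\le\varepsilon$ and $K\delta\le2/\varepsilon$. We obtain $\bar\Psi\le C+C\sqrt{1+\bar\Psi}$. Thus $\bar\Psi\le C$ and $\mathbb E\|e_k\|^2\le C\varepsilon^2$.

Summing again along each sample path, with $\Psi\ge0$ and $K\delta\ge1/\varepsilon$, gives
$$\frac1K\sum_k\|\hat h_k\|\le C\varepsilon+\frac CK\sum_k\|e_k\|.$$
Let $k_1,k_2$ be the two output candidates. Then
$$\mathbb E\|\hat h_{\hat k}\|^2\le\mathbb E\big[\|\hat h_{k_1}\|\|\hat h_{k_2}\|\big]=\mathbb E\Big(\frac1K\sum_k\|\hat h_k\|\Big)^2\le C\varepsilon^2.$$
Also $\mathbb E\|e_{\hat k}\|^2\le\mathbb E\|e_{k_1}\|^2+\mathbb E\|e_{k_2}\|^2\le C\varepsilon^2$. The bound $\|\nabla\Phi(\hat x)\|\le C(\|\hat h_{\hat k}\|+\|e_{\hat k}\|)$ completes the proof. ∎

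## Appendix B: Proof of Proposition 5.10

Several ingredients come from earlier work. Sequential gating is due to Carmon et al. (2020), and Bernoulli masking to Arjevani et al. (2023). Hidden sign vectors read through a radial map appear in Peng, Tang, and Jia (2026). Wu et al. (2026b) split a hidden direction into orthogonal pieces. A cutoff in the lower variable is used by Kwon, Kwon, and Lyu (2024) and by Gu, Wu, and Yang (2026).

We arrange the gates in a binary tree that stores accumulated progress at increasingly coarse scales. This lets the whole chain fit in the lower level with bounded third derivatives. Symbols introduced below are local to this appendix.

### B.1 A multiscale potential

We have $\varepsilon\le r\le1$. Take a complete binary tree with $N=2^H$ leaves, where $1/(\varepsilon r)\le N<2/(\varepsilon r)$. Leaves have level $0$ and the root has level $H$. The left and right children of a node $a$ are $a0$ and $a1$. Put $r_\ell=2^{3\ell/4}r$, and write $r_a=r_\ell$ when $a$ has level $\ell$.

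Each node has a block of variables $x_a\in\mathbb R^D$ and a *key* $u_a\in\{\pm D^{-1/2}\}^D$, where $D$ is a large multiple of $k$. Define
$$s(t)=\frac t{\sqrt{1+\|t\|^2}},\qquad z_a=\langle u_a,s(x_a/r_a)\rangle\in(-1,1).$$
The first three derivatives of $s$ are bounded independently of $D$. Fix monotone $C^\infty$ functions $\psi,\mathrm{cl},\mathrm{op}:\mathbb R\to[0,1]$ such that:

- $\psi=0$ on $(-\infty,0.75]$, and $\psi'\ge1$ on $[0.76,0.8]$;
- $\mathrm{cl}=1$ on $(-\infty,0.76]$, and $\mathrm{cl}=0$ on $[0.78,\infty)$;
- $\mathrm{op}=0$ on $(-\infty,0.78]$, and $\mathrm{op}=1$ on $[0.8,\infty)$.

Let $A_0=2r$ and $A_\ell=2(A_{\ell-1}+r_{\ell-1})+2r_\ell$. Dividing by $2^\ell$ and summing a geometric series gives $A_\ell\le C2^\ell r$. For a node $a$ of level $\ell$, set
$$U_a=r_a\psi(z_a)+\mathrm{cl}(z_a)W_a+(1-\mathrm{cl}(z_a))A_\ell,$$
$$W_a=\begin{cases}r(1+z_a),&\ell=0,\\ U_{a0}+\mathrm{op}(z_{a0})\big[U_{a1}+\mathrm{op}(z_{a1})\,r_a(1+z_a)\big],&\ell\ge1.\end{cases}$$
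By induction, $0\le W_a\le A_\ell$ and $0\le U_a\le A_\ell+r_\ell$. Let $U=U_{\rm root}$.

To unroll the recursion, put
$$E_{\rm root}=1,\qquad E_{a0}=E_a\,\mathrm{cl}(z_a),\qquad E_{a1}=E_{a0}\,\mathrm{op}(z_{a0}).$$
Let $\Gamma_a=E_a\,\mathrm{cl}(z_a)$ for a leaf, and $\Gamma_a=E_{a1}\,\mathrm{op}(z_{a1})$ otherwise. Then $U=\sum_\ell U^{(\ell)}$, where
$$U^{(\ell)}=\sum_{a\text{ of level }\ell}\Big\{E_a\big[r_\ell\psi(z_a)+A_\ell(1-\mathrm{cl}(z_a))\big]+r_\ell\Gamma_a\,(1+z_a)\Big\}.\tag{8}$$

**Lemma B.1.** *For $0\le q\le3$, $\|\nabla_x^qU^{(\ell)}\|\le C2^\ell r\,r_\ell^{-q}$. Moreover, $\sum_a|\partial U/\partial z_a|\le C/\varepsilon$.*

*Proof.* Since $\mathrm{cl}\cdot\mathrm{op}\equiv0$, induction from the root shows that at most one node per level has $E_a\,\mathrm{cl}(z_a)\ne0$. Hence at most two nodes per level have $E_a\ne0$. All derivatives of $\mathrm{cl}$ and $\mathrm{op}$ vanish at their zeros. The other summands in (8) therefore vanish together with all their derivatives.

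Each remaining summand is a sum of three products, with coefficients at most $C2^\ell r$. Each factor is a function of one $z_{a'}$, is bounded by $1$, and has $q$-th derivative in $x$ at most $(C/r_{a'})^q$. There are at most three factors from each level, and none from levels below $\ell-1$. By the Leibniz rule, the $q$-th derivative of a product is at most
$$\Big(\sum_{\ell'\ge\max\{0,\ell-1\}}3C/r_{\ell'}\Big)^q\le Cr_\ell^{-q}.$$
Counting the same factors gives $\sum_a|\partial U/\partial z_a|\le C\sum_\ell2^\ell r(H-\ell+2)\le CNr\le C/\varepsilon$. ∎

**Lemma B.2.** *If $z_a<0.8$, the subtree of $a$ contains a node $a'$ with $z_{a'}<0.8$ and $\partial U_a/\partial z_{a'}\ge r_{a'}$.*

*Proof.* We use induction on the level. All three terms of
$$\frac{\partial U_a}{\partial z_a}=r_a\psi'(z_a)+|\mathrm{cl}'(z_a)|(A_\ell-W_a)+\mathrm{cl}(z_a)\frac{\partial W_a}{\partial z_a}$$
are nonnegative. If $z_a\ge0.76$, the first is at least $r_a$. Otherwise $\mathrm{cl}(z_a)=1$. If in addition $a$ is a leaf or both children have $z\ge0.8$, the third term equals $r_a$. In these cases take $a'=a$.

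In the remaining case, apply the induction hypothesis to $a0$ if $z_{a0}<0.8$, and to $a1$ otherwise. The chosen child's potential enters $U_a$ with coefficient $1$. Any further contribution to the derivative is $\mathrm{op}'$ times a nonnegative quantity. ∎

Now define
$$Q(x)=\frac\varepsilon{10}\sum_a\frac{\|x_a\|^2}{r_a},\qquad \Phi_0=\sqrt{1+Q}-\varepsilon U.$$
Since $0\le\varepsilon U\le C$, we have $\Phi_0(0)-\inf\Phi_0\le C$.

**Lemma B.3.** *If $z_{\rm root}<0.8$, then $\|\nabla\Phi_0(x)\|\ge c\varepsilon$.*

*Proof.* Since $\|\nabla s(t)\,t\|\le1$, Lemma B.1 gives $\langle x,\nabla\Phi_0\rangle\ge Q/\sqrt{1+Q}-C$. This is at least $\sqrt Q/2$ once $Q$ exceeds a constant $Q_0$. Also $r_H\le Nr\le2/\varepsilon$, so $\|x\|^2\le20Q/\varepsilon^2$. The claim follows when $Q>Q_0$.

Suppose $Q\le Q_0$. By Lemma B.2, some node $a$ has $z:=z_a<0.8$ and $\beta:=r_a^{-1}\partial U/\partial z_a\ge1$. Put
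$$\eta=\frac1{10\sqrt{1+Q}}\in[c,0.1],\quad \varrho=\sqrt{1+\|x_a/r_a\|^2},\quad s=s(x_a/r_a),\quad t=u_a-zs.$$
Then $\nabla_{x_a}\Phi_0=\varepsilon\nu$ with $\nu=\eta\varrho s-\beta t/\varrho$. Moreover, $1-z^2\le\|t\|\le1$ and $\langle s,t\rangle=z/\varrho^2$. We claim that
$$\|\nu\|\ge-\langle\nu,t\rangle=\frac{\beta\|t\|^2-\eta z}{\varrho}\ge\frac{\eta}{3\varrho}\max\{1,\beta z\}.\tag{9}$$
For $0\le z<0.8$, the numerator is at least $\beta(0.36^2-0.08)\ge\beta\eta/3$. For $z<0$, it is at least $(1-z^2)^2+\eta|z|\ge\eta/2$. This proves (9).

If $\varrho\le2/\sqrt\eta$ or $\beta z\ge\varrho$, then (9) gives $\|\nu\|\ge\eta^{3/2}/6$. Otherwise,
$$\|\nu\|\ge\langle\nu,s\rangle=\eta(\varrho-1/\varrho)-\beta z/\varrho^3\ge\eta.\qquad∎$$

### B.2 The federated bilevel instance

Number the leaves from left to right. Clients $1,\dots,kb$ *hold* the odd leaves, and clients $kb+1,\dots,2kb$ hold the even leaves. Split each of these two sets into $k$ groups of size $b$. Split the $D$ coordinates into $k$ equal blocks, and assign the $l$-th block to the $l$-th group of each set.

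If client $i$ holds leaf $a$, let $u_{a,i}$ be $u_a$ with all coordinates outside its group's block set to zero. Otherwise let $u_{a,i}=0$. Then
$$\frac1n\sum_i\frac nb\,u_{a,i}=u_a,\qquad \frac nb\|u_{a,i}\|\le\frac n{b\sqrt k}=\frac r\varepsilon.\tag{10}$$

A sample is a coin $\xi\sim\mathrm{Bernoulli}(\pi)$, where $\pi=r^4/(r^4+\sigma^2)$. For $\ell\ge1$, set $U^{(\ell)}_{i,\xi}=U^{(\ell)}$. Define $U^{(0)}_{i,\xi}$ by replacing each factor $1+z_a$ in (8) with
$$1+\frac\xi\pi\cdot\frac nb\,\langle u_{a,i},s(x_a/r)\rangle.$$
Let $\chi_\ell=2^{-\ell/4}+2^{(\ell-H)/2}$. Since $\varepsilon2^\ell r\le2^{\ell-H+1}$ and $\varepsilon2^\ell r/r_\ell^2\le2^{-\ell/2}$,
$$\sum_\ell\chi_\ell\le C,\qquad \varepsilon2^\ell r\le2\chi_\ell^2\min\{1,r_\ell^2\}.\tag{11}$$

Fix a compactly supported $C^\infty$ function $\phi$ with $\phi(t)=t$ on $[-1,1]$. Let $\bar\mu=(L+\mu)/2$, and let $\theta>0$ be a small constant. For $y\in\mathbb R^{H+1}$, define
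$$f_i(x,y)=\theta^2\sqrt{1+Q(x)}-\theta\sum_\ell\chi_\ell y_\ell,$$
$$g_i(x,y;\xi)=\bar\mu\Big[\frac12\|y\|^2-\theta\sum_\ell\frac{\varepsilon r_\ell}{\chi_\ell}\,\phi(y_\ell/r_\ell)\,U^{(\ell)}_{i,\xi}(x)\Big],\qquad g_i=\mathbb E_\xi\, g_i(\cdot\,;\xi).$$
Gradients of $f_i$ are exact. The constants $C$ in the following checks do not depend on $\theta$.

**Smoothness and heterogeneity.** Call the coefficient of $\xi/\pi$ in the last sum the *private term*. At most one leaf has $\Gamma_a\ne0$. By (10) and the proof of Lemma B.1, the $q$-th derivative of the private term is at most $Cr^{3-q}$ for $1\le q\le3$. By the same proof and (11), the rest of the $\ell$-th summand has $q$-th derivative at most
$$C\chi_\ell\min\{1,r_\ell^2\}\,r_\ell^{1-q}\le C\chi_\ell.$$
Hence the first three derivatives of $g_i-\frac{\bar\mu}2\|y\|^2$ are bounded by $C\theta$. The same bound holds for $f_i$, because $\varepsilon/r_a\le1$. For small $\theta$, all the Lipschitz, convexity and heterogeneity conditions of a regular instance follow.

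**Variance.** Only the private term is multiplied by a random factor. The gradient variance is therefore at most $C\theta^2r^4(1-\pi)/\pi=C\theta^2\sigma^2\le\sigma^2$.

**Hyper-objective.** By (10), the average over $i$ of $\mathbb E_\xi U^{(\ell)}_{i,\xi}$ is $U^{(\ell)}$. Consider the point with coordinates $y_\ell=\theta\varepsilon U^{(\ell)}(x)/\chi_\ell$. By (11),
$$|y_\ell|\le C\theta\chi_\ell\min\{1,r_\ell^2\}\le r_\ell.$$
Thus $\phi'(y_\ell/r_\ell)=1$ and $\nabla_yG=0$, so this point is $y^*(x)$. Consequently $\Phi=\theta^2\Phi_0$. Both $\Phi(0)-\inf\Phi$ and $\|y^*(0)\|^2$ are at most $C\theta^2\le\Delta$.

We can therefore fix $\theta$, depending only on $L,\mu,\Delta,\sigma_{gh}$, so that the instance is regular for every choice of keys.

### B.3 Information available to an algorithm

Draw all key coordinates independently and uniformly. Call a client *lucky* in a round if it is active and at least one of its $6\tau$ coins equals $1$. A group is lucky if one of its members is.

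Divide the rounds into consecutive phases. Phase $j$ ends at the first round by which more than $k/2$ of the groups holding leaf $j$ have been lucky during that phase. The phases depend on neither the keys nor the algorithm.

**The last phase is unlikely to end.** Completing all $N$ phases takes at least $N$ rounds. It also takes more than $Nk/4$ lucky client-round pairs among clients $1,\dots,kb$. The expected number of these pairs in $T$ rounds is at most
$$Tkb\,p_{kb}\min\{1,6\tau\pi\}\le\frac{7Tkb\,p_{kb}}{1+\sigma^2/(\tau r^4)}.$$
Recall that $N\ge1/(\varepsilon r)=b\sqrt k/(n\varepsilon^2)$. Under the first condition of the proposition, $T<N$. Under the second, the expectation above is at most $Nk/8$, and Markov's inequality applies. In both cases, with probability at least $1/2$, phase $N$ has not ended by round $T$.

Condition on participation sets and coins for which this happens, and on the algorithm's random seed.

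**Disclosed coordinates.** Order the nodes in post-order, written $\prec$. For a round $t$ of phase $j$ and a client $i$, define a *frontier leaf* $e$ and a set $\mathcal K_{t,i}$ of key coordinates.

1. If $t$ ends phase $j$ and $i$ holds leaf $j$, let $e$ be leaf $j+1$. The set $\mathcal K_{t,i}$ consists of the keys of all $a\prec e$.
2. Otherwise, let $e$ be leaf $j$. The set $\mathcal K_{t,i}$ consists of the keys of all $a\prec e$, together with the blocks of $u_e$ whose groups were lucky in a non-final round $t'\le t$ of this phase.

These sets satisfy $\mathcal K_{t',i'}\subseteq\mathcal K_{t,i}$ whenever $t'<t$. For every $a\succeq e$, at most half of the coordinates of $u_a$ lie in $\mathcal K_{t,i}$.

**A simulated run.** Answer the queries of client $i$ in round $t$ after replacing $\psi(z_a)$, $\mathrm{op}(z_a)$ and $\mathrm{cl}(z_a)$ by the constants $0$, $0$ and $1$, for all $a\succeq e$. This answer equals the true one whenever the query satisfies
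$$z_a<0.75\quad\text{for all }a\succeq e.\tag{12}$$

We check that the simulated answer uses only key coordinates in $\mathcal K_{t,i}$. For every node $a$ except the first, $\Gamma_a$ contains the factor $\mathrm{op}(z_{a^-})$, where $a^-$ is the post-order predecessor of $a$. Indeed, the predecessor of an internal node $a$ is $a1$, and the predecessor of a leaf $a'10\cdots0$ is $a'0$. Hence the replacement makes $\Gamma_a=0$ for all $a\succ e$.

The only remaining use of a key $u_a$ with $a\succeq e$ is through $\xi u_{e,i}$. This vanishes unless $i$ is a lucky holder of $e$. In case 1, client $i$ does not hold $e$. In case 2, a holder of $e$ occurs only in a non-final round, and its block is disclosed if it is lucky.

By induction, every query of client $i$ in round $t$ of the simulated run is a function of the coordinates in $\mathcal K_{t,i}$. The output is a function of the coordinates in $\bigcup_i\mathcal K_{T,i}$. These include at most half of the root key, since phase $N$ has not ended.

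**The two runs agree.** Fix a simulated query and a node $a\succeq e$. The disclosed coordinates contribute at most $1/\sqrt2$ to $z_a$, by Cauchy–Schwarz. Given those coordinates, the rest is a Rademacher sum of variance at most $1/D$. Hoeffding's inequality gives
$$\Pr(z_a\ge0.75)\le e^{-D(0.04)^2/2}.$$
The same bound holds for $z_{\rm root}$ at the simulated output.

There are at most $2N(6\tau nT+1)$ such events. Choose $D$ so that their union has probability at most $1/2$. Outside this union, (12) holds at every query, so the real and simulated runs coincide and $z_{\rm root}(\hat x)<0.75$.

Removing the conditioning, this happens with probability at least $1/4$. Lemma B.3 and $\Phi=\theta^2\Phi_0$ give $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c\varepsilon^2$ on average over the keys. Some fixed choice of keys therefore satisfies the same bound. ∎

## Appendix C: Proofs of the Main Results

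### C.1 Proof of Theorem 5.11

**(a)** Let $m$ attain the maximum in $\mathcal T(\varepsilon)$, and put $m'=\min\{m,\lfloor n/2\rfloor\}\ge m/3$. We apply Proposition 5.10 with accuracy $\varepsilon/6$ and two choices of $(k,b)$. Both have $kb\le m'$, so $2kb\le n$ and $p_{kb}\le p_m$.

First take $k=1$ and $b=m'$. Then $r\le\varepsilon n/(2m)\le1$. The two thresholds in the proposition are at least
$$\frac{cm}{n\varepsilon^2}\qquad\text{and}\qquad\frac{c\,\sigma^2(m/n)^4}{np_m\tau\varepsilon^6}.$$

Next take $k=\lfloor\min\{m',(m/(n\varepsilon))^2\}\rfloor\ge1$ and $b=\lfloor m'/k\rfloor$. Then $b\sqrt k\ge m'/(2\sqrt k)\ge\varepsilon n/6$, so $r\le1$. The second threshold is at least
$$\frac{c\min\{\sqrt m,\ m/(n\varepsilon)\}}{np_m\varepsilon^2}.$$
One of the three terms of $\mathcal T_m$ is at least $\mathcal T(\varepsilon)/3$, which proves (a).

**(b)** Use a single tier containing all clients, with $\rho=\varepsilon$ and $Z=1$. Proposition 5.9 applies, and (6) equals $C\mathcal T_n$.

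**(c)** Take $I_0=\{i<m_1\}$, $I_j=\{m_j\le i<2m_j\}$ for $1\le j<J$, and $I_J=\{m_J\le i\le n\}$. Then $\alpha_0<\varepsilon$, and $m_j\le|I_j|\le3m_j$ for $j\ge1$. Set
$$\omega_j=\frac{\mathcal T_{m_j}^{1/6}}{\sum_l\mathcal T_{m_l}^{1/6}},\qquad \rho_j=\frac{\omega_j\varepsilon}{\alpha_j}\le1,$$
so that $\sum_{j\ge1}\alpha_j\rho_j=\varepsilon$.

In the clientwise case, take $Z=1$. Otherwise $\varepsilon\le1/n$, so $I_0$ is empty, and we take $Z=\sqrt n\le1/\varepsilon$. In both cases (5) holds and Proposition 5.9 applies.

The parameter $M$ of tier $j$ is at most $C\omega_j^{-1}\min\{\sqrt{m_j},m_j/(n\varepsilon)\}$. When $Z=1$, this follows from its definition. When $\varepsilon\le1/n$, it holds because the minimum equals $\sqrt{m_j}$. By (6), tier $j$ uses at most $C\omega_j^{-5}\mathcal T_{m_j}$ rounds. Summing over $j$ gives $C(\sum_j\mathcal T_{m_j}^{1/6})^6$. ∎

### C.2 Proof of Corollary 5.12

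When $p_i=P/n$, the quantity $\mathcal T_m$ increases with $m$. Hence
$$\mathcal T(\varepsilon)=\frac1{\varepsilon^2}+\frac{\min\{\sqrt n,1/\varepsilon\}}{P\varepsilon^2}+\frac{\sigma^2}{P\tau\varepsilon^6}.$$

For the upper bound, take $\varepsilon^2=C_1\mathcal R$ with a large constant $C_1$. Each term above is then at most $T/C_1$, so Theorem 5.11(b) applies within $T$ rounds. If this choice gives $\varepsilon>1/2$, output $0$ and use $\|\nabla\Phi\|\le L+L^2/\mu$.

For the lower bound, take $\varepsilon^2=c_1\min\{1,\mathcal R\}$ with a small constant $c_1$. One term of $\mathcal R$ is at least $\varepsilon^2/(3c_1)$. The corresponding term of $\mathcal T(\varepsilon)$ is at least $T/(3c_1)$, so Theorem 5.11(a) applies.

For the last claim, take $\tau=1+\lfloor\sigma^2\varepsilon^{-6}/(PT_0)\rfloor$ and apply part (b) with $\varepsilon$ divided by a constant. This uses $T=O(T_0)$ rounds and at most $6P\tau T$ samples. ∎

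### C.3 Proof of Corollary 5.13

Since $n\ge\varepsilon^{-2}$, we have $m/(n\varepsilon)\le\sqrt m$ for all $m\le n$. Writing $\alpha=m/n$,
$$\mathcal T_m\asymp\frac\alpha{\varepsilon^2}+\frac{\alpha^{1-a}}{P\varepsilon^3}+\frac{\sigma^2\alpha^{4-a}}{P\tau\varepsilon^6}.$$
Here $\alpha$ ranges from $\lceil\varepsilon n\rceil/n\in[\varepsilon,2\varepsilon]$ to $1$. Maximizing each term gives the stated order for $\mathcal T(\varepsilon)$.

If $a\notin\{1,4\}$, each of the three terms is geometric along $m_1,\dots,m_J$, with ratio different from $1$. By subadditivity of the sixth root, $\sum_j\mathcal T_{m_j}^{1/6}=O(\mathcal T(\varepsilon)^{1/6})$. For $a\in\{1,4\}$, use the bound $CJ^6\mathcal T(\varepsilon)$. ∎
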